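\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}

\title{Sharp Thresholds for Reconstructing a Random\\ Gene Repertoire in Immunogenomics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An immunosequencing experiment returns trimmed, extended and mutated copies (traces) of many unknown germline genes, with no record of which gene produced which trace. Bhardwaj et al. (2021) posed the problem of recovering all of the genes. We study its trace complexity for $M\to\infty$ independent, uniformly random, equally used $q$-ary genes of length $n$. Let $R=\lim n^{-1}\log_qM<1$, and let $C>0$ be the capacity of the known mutation channel. First, for $R<\min\{C,1/2\}$, we determine the trace complexity of four models up to a factor $1+o(1)$. It is $nM\ln M/\kappa$ under one-sided trimming and $nM\ln M/(2\kappa(1-R/C))$ under two-sided trimming, where $\kappa$ is an explicit constant. A polynomial-time decoder attains these thresholds, even in the Extend$_t$(Mutate$_\epsilon$(Trim)) model with fixed $t$, whose traces are unaligned. Second, for $1/2<R<C$, the one-sided complexity remains $\Theta(nM\ln M)$, whereas the two-sided complexity jumps to $\Theta(n^2M\ln M)$. Third, for $R>C$, exponentially many traces per gene are necessary.
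\end{abstract}

\section{Introduction}

Many inference problems ask for a collection of unknown strings, given noisy copies that do not reveal their origin. Germline gene inference is one of them. An antibody gene is formed by selecting a V, a D and a J segment from lists stored in the genome. The ends of the segments are cut back, random nucleotides are inserted at the junctions, and the result is later mutated. The lists differ between individuals. Personalized immunogenomics seeks an individual's entire list, which we call the (germline) \emph{repertoire}, from a pool of altered copies, or \emph{traces}.

Bhardwaj, Pevzner, Rashtchian and Safonova \cite{bhardwaj} described this process for D genes by a sequence of channels. The most realistic of them is Extend$_t$(Mutate$_\epsilon$(Trim)). They posed the reconstruction problem both for one gene and for many. Mandalapu, Charan, Rameshwar and Weinberger \cite{source} began the study of the \emph{trace complexity} of these channels, that is, of the number of traces needed for reliable reconstruction. They treated one gene without mutation, and asked what happens when mutation is added.

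In this work we consider many genes, with mutation. A new difficulty then appears. Few traces retain the last symbol of a gene, and such a trace is useful only if it can be attributed to that gene. Attribution is a channel decoding problem in which the codebook is unknown and trimming selects the blocklength. We find that the trace complexity depends on how the rate $R$ of the repertoire compares with two numbers: the capacity $C$ of the mutation channel, and $1/2$.

\subsection{Relevant Literature}

The closest work is \cite{source}. Our decoder uses its Bit-Wise Mode (BWM) rule, and the last stage is a weighted, two-sided relative of its Prefix-Filtered Mode decoder. The heuristics IgScout \cite{igscout} and MINING-D \cite{miningd} also grow genes outward from abundant substrings. We know of no earlier tight trace-complexity bound for the multi-gene problem.

Without trimming, the problem is an instance of noisy population recovery \cite{wy,lz,dst}, where polynomial bounds are known for arbitrary sets of strings. For Gaussian mixtures with random centers, Romanov, Bendory and Ordentlich \cite{rbo} showed that below capacity, unlabeled samples are essentially as good as labeled ones, and that this fails above capacity. Under two-sided trimming, our threshold instead grows with the rate, by the factor $1/(1-R/C)$. A related loss from short fragments occurs in torn-paper channels \cite{ravi}. Our transition at $R=1/2$ is analogous to the repeat threshold in shotgun assembly \cite{mbt}.

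Several of our tools come from elsewhere. Cleaning noisy reads by clustering and voting appears in \cite{mrtm}. Exact-recovery thresholds governed by Hellinger-type distances between Poisson laws are familiar from community detection \cite{as}. The statistic $S$ below is the Shiryaev--Roberts statistic of change-point detection \cite{shiryaev,roberts}. Lemma~\ref{lem:short} is a soft-covering argument \cite{cuff}. Lemma~\ref{lem:test} adapts to trimming the isolation and filtering ideas of \cite{wy,lz}.

\subsection{Our Contributions}

All results concern independent, uniformly random, equally used genes of a common known length, and channels with fixed known parameters. The trace complexities are as follows, with $\kappa_t$ defined in \eqref{eq:kappa}.

\begin{center}
\begin{tabular}{lcc}
\toprule
Rate & One-sided trimming ($W_1,W_3$) & Two-sided trimming ($W_2,W_4$)\\
\midrule
$R<\min\{C,1/2\}$ & $(1+o(1))\dfrac{nM\ln M}{\kappa_t}$ & $(1+o(1))\dfrac{nM\ln M}{2\kappa_t(1-R/C)}$\\[2.5ex]
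$1/2<R<C$ & $\Theta(nM\ln M)$ & $\Theta(n^2M\ln M)$\\[0.5ex]
$C<R<1$ & at least $M^{1+\Omega(1)}$ & at least $M^{1+\Omega(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}
\item The first row is our main result. It covers every rate of growth of $M$ from arbitrarily slow to exponential. Below the threshold, every decoder fails with probability tending to one. Above it, our Cluster-and-Extend (CAE) decoder succeeds in polynomial time.
\item The second row shows a phase transition that occurs only under two-sided trimming. Past rate $1/2$, some pairs of genes differ only at their two ends, and only untrimmed traces show which ends belong together.
\item The upper bound in the first row contradicts the $\Omega(n^2)$ single-gene lower bound stated in \cite[Thm.~4]{source}. Remark~\ref{rem:error} locates the error in that proof.
\end{itemize}

Sec.~II gives the models and three basic lemmas. Secs.~III, IV and V treat the three rows in turn. The longer proofs are in the appendices.

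\section{Channel Models and Preliminaries}

Fix an alphabet $\X=\{0,\ldots,q-1\}$ with $q\ge2$, and a mutation probability $\epsilon\in[0,1-1/q)$. The mutation channel $Q$ keeps a symbol with probability $1-\epsilon$ and outputs each other symbol with probability $\bar\epsilon=\epsilon/(q-1)$. It acts independently on the symbols of a string. Put $\rho=1-\epsilon-\bar\epsilon>0$. The capacity of $Q$ is $C=1-h_q(\epsilon)\in(0,1]$, where $h_q$ is the $q$-ary entropy function.

Given a gene $\bx\in\X^n$, each channel draws a pair $(u,v)$ uniformly from a set $\I$, \emph{retains} the possibly empty substring $x_u\cdots x_v$, and passes it through $Q$. Under \emph{one-sided} trimming, $\I=\{(1,v):0\le v\le n\}$. Under \emph{two-sided} trimming, $\I=\{(u,v):1\le u\le v+1\le n+1\}$, so that $|\I|=(n+1)(n+2)/2$. Independent uniform symbols are then added as follows \cite[Sec.~III]{bhardwaj}.
\begin{enumerate}
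\item \emph{Mutate$_\epsilon$(TrimSuffixAndExtend) (Channel $W_1$)}: trimming is one-sided, and the trimmed positions are refilled.
\item \emph{Mutate$_\epsilon$(TrimAndExtend) (Channel $W_2$)}: trimming is two-sided, and the trimmed positions are refilled.
\item \emph{SuffixExtend$_t$(Mutate$_\epsilon$(TrimSuffix)) (Channel $W_3$)}: trimming is one-sided, and a flank of length $\mathrm{Unif}([0:t])$ is appended.
\item \emph{Extend$_t$(Mutate$_\epsilon$(Trim)) (Channel $W_4$)}: trimming is two-sided, and independent flanks of length $\mathrm{Unif}([0:t])$ are attached on both sides.
\end{enumerate}
Here $t\ge0$ is a fixed integer, and we set $t=\infty$ for $W_1$ and $W_2$. For $\epsilon=0$, the first three channels are those of \cite{source}. To treat $W_2$ and $W_4$ alike, we pad each trace of $W_2$ with one fresh uniform symbol at each end.

The genes $\bx_1,\ldots,\bx_M$ are independent and uniform on $\X^n$, and the repertoire is their multiset. Each trace is generated independently by choosing a gene uniformly and passing it through the channel. Throughout, $n\to\infty$, $M\to\infty$ and $n^{-1}\log_qM\to R\in[0,1)$. We write ``w.h.p.'' for ``with probability tending to one'', and $c$ for a positive constant that may change between occurrences.

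\begin{definition}
For $\delta\in(0,1)$, the trace complexity $T_\delta(n,M)$ is the least $N$ such that some decoder, given $N$ traces, outputs the repertoire with probability at least $1-\delta$.
\end{definition}

We next define the constant in our thresholds. Let $\zeta_1,\zeta_2,\ldots$ be independent, equal to $q(1-\epsilon)$ with probability $1-\epsilon$ and to $q\bar\epsilon$ otherwise. Independently, let $d\sim\mathrm{Unif}([0:t])$, with $d=\infty$ if $t=\infty$. Set
\begin{equation}\label{eq:kappa}
S_k=\sum_{0\le r<k}\frac1{\zeta_1\cdots\zeta_r},\qquad
\psi(s)=\Big(\sqrt{1-\epsilon+s/q}-\sqrt{\bar\epsilon+s/q}\Big)^2,\qquad
\kappa_t=\E\,\psi(S_d).
\end{equation}
The function $\psi$ is continuous and decreasing, with values in $(0,1]$. Since $\E\log_q\zeta_1=C>0$, the series $S_\infty$ converges almost surely, so $\kappa_t>0$. For $R<C$, define
\[
N^*=\frac{nM\ln M}{\kappa_t}\quad\text{for }W_1,W_3,\qquad\qquad
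N^*=\frac{nM\ln M}{2\kappa_t(1-R/C)}\quad\text{for }W_2,W_4.
\]

In the analysis we index the symbols of a trace by gene coordinates. The retained symbols have indices $u,\ldots,v$, the added symbols continue this numbering, and $e$ is the last index. Fix $\bx$, $u$ and $j\in[u:n+1]$. The \emph{context} $\sigma$ at $j$ of a trace with $e\ge j$ consists of $e$ and all symbols of index less than $j$. Let $P_v(\sigma)$ be the probability, given $(u,v)$, that the trace reaches $j$ with context $\sigma$. With $L_i=qQ(y_i|x_i)$, we have
\begin{equation}\label{eq:Pv}
P_v(\sigma)=P^\circ(\sigma)\,\one\{e-v\le t\}\prod_{i=u}^{\min\{v,j-1\}}L_i\qquad(u-1\le v\le j),
\end{equation}
where $P^\circ$ does not depend on $v$. For $v=j=n+1$, we take \eqref{eq:Pv} as the definition of the probability distribution $P_{n+1}$. For $D\ge1$, put
\begin{equation}\label{eq:S}
S^{(D)}(\sigma)=\sum_{0\le r<\min\{D,\;t-(e-j)\}}\frac1{L_{j-1}\cdots L_{j-r}}\ \in[0,\infty].
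\end{equation}
The first lemma identifies this sum as the odds that the retained part ended shortly before $j$ rather than at $j$.

\begin{lemma}\label{lem:odds}
Let $D\le j-u+1$. Then $\sum_{v=j-D}^{j-1}P_v(\sigma)=P_j(\sigma)S^{(D)}(\sigma)$ whenever $S^{(D)}(\sigma)<\infty$. Under $P_j$, the statistic $S^{(D)}$ is distributed as $S_{\min\{d,D\}}$. Under $P_v$ with $v>j$, it is stochastically no larger.
\end{lemma}
\begin{proof}
For $v=j-1-r$, the condition $e-v\le t$ is equivalent to $r<t-(e-j)$. The identity thus follows from \eqref{eq:Pv}, term by term. If $v\ge j$, the factors $L_{j-i}$ are independent copies of $\zeta_1$. They are independent of $t-(e-j)$, which is distributed as $d-(v-j)$.
\end{proof}

A \emph{window} is a substring of a trace, together with its position. Given constants $\alpha,\beta>0$, a window of length $\ell$ \emph{matches} $\bz\in\X^\ell$ if their Hamming distance is at most $\epsilon\ell+\alpha n$. It is \emph{faithful} to $\bz$ if all but at most $\beta n$ of its positions were retained and, before mutation, agreed with $\bz$. The next two lemmas show that $nR/C$ is the length at which a fragment starts to identify its gene.

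\begin{lemma}\label{lem:few}
Fix $\gamma,\beta>0$, and consider $N\le n^4M$ traces. For every sufficiently small $\alpha>0$ there is a constant $K$ such that the following holds w.h.p. For every string $\bz$ of length between $(R/C+\gamma)n$ and $n$, fewer than $K$ traces contain a window that matches $\bz$ but is not faithful to it. The same is true when $\I=\{(1,n)\}$.
\end{lemma}

For measures $\nu,\nu'$, write $H(\nu,\nu')=\frac12\sum(\sqrt\nu-\sqrt{\nu'})^2$. Recall that if $P,P'$ are distributions, then $N$ (or Poisson$(N)$) independent draws from each have laws within total variation distance $\sqrt{2NH(P,P')}$.

\begin{lemma}\label{lem:short}
Fix $\gamma>0$, and let $\ell\le n$ satisfy $\ell C\le(R-\gamma)n$. Let $\bz_2,\ldots,\bz_M$ be independent and uniform on $\X^\ell$, and put $\Pi_{\bz}=\frac1M\big(Q(\cdot|\bz)+\sum_{m\ge2}Q(\cdot|\bz_m)\big)$. Then w.h.p. $H(\Pi_{\bz},\Pi_{\bz'})\le e^{-cn}/M$ for all $\bz,\bz'\in\X^\ell$.
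\end{lemma}

The proofs are in Appendices~\ref{app:few} and~\ref{app:short}.

\section{Sparse Repertoires (Rates $R<\min\{C,1/2\}$)}

We first state a lower bound that holds at every rate below capacity. We then give a decoder that meets it when $R<1/2$.

\begin{theorem}\label{thm:lower}
Let $R<C$ and $\eta\in(0,1)$. Over each of $W_1,\ldots,W_4$, every decoder that uses at most $(1-\eta)N^*$ traces fails w.h.p.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, finds many genes whose last symbol can be changed without substantially lowering the likelihood.

We now describe the CAE decoder. Let $\bar R=\max\{2R,R/C\}<1$. We choose, in this order, a small constant $\gamma\le(1-\bar R)/8$, sufficiently small constants $\beta$ and $\alpha$, and a large integer $g$. Put
\[
n_0=\lfloor(1-2\gamma)n\rfloor,\qquad \ell_0=\lceil(R/C+\gamma)n\rceil,\qquad \ell_1=\lceil(\bar R+\gamma)n\rceil,\qquad D=\lceil\sqrt n\,\rceil.
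\]
The first $\lceil\gamma N\rceil=\lambda_1M$ traces form batch 1, and the other $\lambda_2M$ traces form batch 2. The BWM of a collection of equally long strings is their coordinate-wise most frequent symbol.

The decoder finds a long substring of each gene, and then extends it one symbol at a time. Suppose that a trace has been aligned to the current string, and that $j$ is the next position on the right. The trace gives the candidate symbol $\theta\in\X$ the vote
\begin{equation}\label{eq:vote}
\frac12\ln\Big(1+\frac{qQ(y_j|\theta)}{\Omega}\Big),\qquad\text{where }\Omega=\gamma+S^{(D)}(\sigma).
\end{equation}
Here \eqref{eq:S} is computed with the current string in place of $\bx$. A trace that does not reach $j$ votes zero. Votes on the left are defined symmetrically. Every vote lies in $[0,\frac12\ln(1+q/\gamma)]$, and computing it does not require knowing where the current string lies within the gene.

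\begin{algorithm}[ht]
\caption{Cluster-and-Extend (CAE)}
\begin{algorithmic}[1]
\State Call a window of batch 1 \emph{eligible} if it has length $n_0$ and, for $W_1$ and $W_3$, is a prefix.
\For{each $g$-tuple of eligible windows, with BWM $\bz$}
\If{at least $\gamma^2\lambda_1$ traces have an eligible window matching $\bz$}
\State Take the first such window of each trace, and record their BWM as a \emph{core}.
\EndIf
\EndFor
\State Among cores that share a substring of length $\ell_1$, keep only one.
\For{each remaining core $m$}
\State Let $r_m$ be the greatest length of a substring of this core that is within Hamming distance $\beta n$ of a substring at a different location, in this or another core.
\State Put $\ell_m=\max\{\ell_0,r_m\}+\lceil3\gamma n\rceil$. The first and last $\ell_m$ symbols of the core are its left and right \emph{anchors}.
\State For each anchor, select the traces of batch 2 having a matching window, and align each by its first such window.
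\While{the current string, initially the core, is shorter than $n$}
\State Score each one-symbol extension by summing the votes of the traces selected by the anchor on that side.
\State Make the highest-scoring extension. For $W_1$ and $W_3$, allow only extensions on the right.
\EndWhile
\EndFor
\State \Return the resulting strings.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $R<\min\{C,1/2\}$, and let $\eta>0$ be sufficiently small. Over each of $W_1,\ldots,W_4$, CAE with suitable constants recovers the repertoire w.h.p. from $N=\lceil(1+\eta)N^*\rceil$ traces. Its running time is polynomial in $n$ and $M$, with a degree that depends on $\eta$, $R$ and the channel.
\end{theorem}

The proof has three steps.
\begin{itemize}
\item \emph{Step 1}: The cores are exact substrings, one from each gene.
\item \emph{Step 2}: Each anchor selects only a bounded number of foreign or misaligned traces.
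\item \emph{Step 3}: A wrong extension is unlikely to outscore a correct one.
\end{itemize}

\emph{Step 1}: Call an interval $J\subseteq[n]$ \emph{repeated} in gene $m$ if, for some $(m',s)\ne(m,0)$ with $|s|\le n$, we have $x_{m,i}=x_{m',i+s}$ for all but at most $2\beta n$ indices $i\in J$. Here and below, an index outside $[n]$ counts as a disagreement. Let $r_m^*$ be the greatest length of a repeated interval in gene $m$.

\begin{lemma}\label{lem:cores}
For all large $n$ and all $m,r$, we have $P(r_m^*\ge r)\le Mq^{-r+\gamma n/2}$. Moreover, the following event $\mathcal G$ holds w.h.p.: every $r_m^*$ is less than $\ell_1$, and CAE keeps exactly $M$ cores, one substring of each gene. For $W_1$ and $W_3$, these substrings are prefixes.
\end{lemma}

The proof is in Appendix~\ref{app:cores}. The event $\mathcal G$ depends only on the genes and batch 1. On $\mathcal G$, we number the cores by their genes. We then have $r_m\le r_m^*$, so that
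\begin{equation}\label{eq:len}
\ell_m\le(\bar R+4\gamma)n+2\le n_0\qquad\text{and}\qquad n-\ell_m\ge(1-\bar R)n/2-2.
\end{equation}

\emph{Step 2}: Say that $\bz$ \emph{fits} gene $m$ at $a$ if $z_i=x_{m,a+i-1}$ for all but at most $\beta n$ indices $i$. If a window of a trace of gene $m$ starts at index $a$ and is faithful to $\bz$, then $\bz$ fits gene $m$ at $a$.

\begin{lemma}\label{lem:anchor}
On $\mathcal G$, each anchor fits only its own gene, and only at its own position.
\end{lemma}
\begin{proof}
Suppose that an anchor of core $m$ also fits at another location, in gene $m'$. At most $\beta n$ of its positions then fall outside that gene, and at most $n-n_0$ others fall outside core $m'$. The remaining positions form a substring of length at least $\ell_m-\beta n-2\gamma n-1>r_m$, with at most $\beta n$ disagreements. This contradicts the definition of $r_m$.
\end{proof}

\emph{Step 3}: Fix $m$ and write $\bx=\bx_m$. For a trace of this gene, and $j\le n+1$ to the right of the core, define the \emph{ideal vote} $\phi_j^+(\theta)$ by \eqref{eq:vote}, using the true gene and the true alignment. Set it to zero unless the window at the coordinates of the right anchor exists and matches that anchor. Define $\phi_j^-(\theta)$ symmetrically for $j\ge0$ to the left of the core. Let
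\[
p_m=1/n\quad\text{for }W_1,W_3,\qquad\qquad p_m=2(n-\ell_m)/n^2\quad\text{for }W_2,W_4.
\]

\begin{lemma}\label{lem:drift}
Condition on genes and a first batch for which $\mathcal G$ holds. Let $k\ge1$, and let $\Delta$ be one of the following, or its mirror image under two-sided trimming:
\begin{enumerate}
\item[(a)] $\phi_j^+(\theta)-\phi_j^+(x_j)$, where $j=n+1-k$ is to the right of the core and $\theta\ne x_j$;
\item[(b)] $\phi_{n+1}^+(\theta)-\phi_k^-(x_k)$, where trimming is two-sided, $k$ is to the left of the core, and $\theta\in\X$.
\end{enumerate}
Then, for all large $n$, a fresh trace of gene $m$ satisfies $\E[1-e^\Delta]\ge kp_m(\kappa_t-\tau)$, where $\tau=\tau(\gamma)\to0$ as $\gamma\to0$.
\end{lemma}

Case (a) corresponds to a wrong symbol, and case (b) to running past the end of the gene. The proof is in Appendix~\ref{app:drift}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
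There are at most $(O(nN))^g$ tuples, so the running time is polynomial. By Lemmas~\ref{lem:few}, \ref{lem:cores} and~\ref{lem:anchor}, the following holds w.h.p. As long as the current string is correct, each score is within a constant $K_1$ of the sum of the corresponding ideal votes.

Consider the first wrong extension of core $m$. Some correct extension was available, because the current string was shorter than $n$. Hence, for some $\Delta$ in Lemma~\ref{lem:drift}, the sum of $\Delta$ over the traces of gene $m$ in batch 2 is at least $-2K_1$. By Markov's inequality, this has conditional probability at most
\[
e^{2K_1}\Big(1-\frac{\E[1-e^\Delta]}M\Big)^{\lambda_2M}\le e^{2K_1}e^{-k\Gamma_m},\qquad\text{where }\Gamma_m=\lambda_2p_m(\kappa_t-\tau).
\]
There are at most $4q$ choices of $\Delta$ for each $k$, and $\Gamma_m\ge c\ln M$ by \eqref{eq:len}. The failure probability is therefore at most $o(1)+O(1)\sum_m\E[e^{-\Gamma_m};\mathcal G]$.

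Under one-sided trimming, $\Gamma_m\ge(1+\eta/2)\ln M$ for small $\gamma$, and we are done.

Under two-sided trimming, genes with long repeats need longer anchors, and we must show that they do not dominate the sum. Put $r=\max\{\ell_0,r_m^*\}$. On $\mathcal G$, we have $n-\ell_m\ge(1-O(\gamma))(n-r)$. Also $n(1-R/C)\le(1+O(\gamma))(n-\ell_0)$. For small $\gamma$, it follows that
\[
\Gamma_m\ge(1+\eta/2)\frac{n-r}{n-\ell_0}\ln M.
\]
The tail bound of Lemma~\ref{lem:cores} now gives
\[
\sum_m\E[e^{-\Gamma_m};\mathcal G]\le M^{-\eta/2}\Big(1+\sum_{r=\ell_0}^nMq^{-r+\gamma n/2}\,M^{(1+\eta/2)(r-\ell_0)/(n-\ell_0)}\Big).
\]
The logarithm of the summand is affine in $r$, so it suffices to check the two endpoints. At $r=\ell_0$, the summand is at most $Mq^{-(R/C+\gamma/2)n}$, which is exponentially small since $C\le1$. At $r=n$, it equals $M^{2+\eta/2}q^{-(1-\gamma/2)n}$, which is exponentially small since $R<1/2$ and $\eta,\gamma$ are small. The right-hand side is thus $(1+o(1))M^{-\eta/2}\to0$.
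\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

\begin{corollary}\label{cor:main}
If $R<\min\{C,1/2\}$, then for each of $W_1,\ldots,W_4$ and every fixed $\delta\in(0,1)$, we have $T_\delta(n,M)=(1+o(1))N^*$.
\end{corollary}

\begin{remark}
For $\epsilon=0$, we have $S_\infty=q/(q-1)$, and so $\kappa_\infty=(\sqrt q-1)/(\sqrt q+1)$. Over the DNA alphabet, the thresholds for TrimSuffixAndExtend and TrimAndExtend are therefore $3nM\ln M$ and $\frac3{2(1-R)}nM\ln M$.
\end{remark}

\begin{remark}\label{rem:error}
Given traces of a single gene, one can simulate a repertoire by inventing $M-1$ further genes. Theorem~\ref{thm:upper} then recovers the gene from $O(n\ln M)$ of its own traces, however slowly $M$ grows. This contradicts \cite[Thm.~4]{source}. The proof there asserts that, for $W_2$ with $\epsilon=0$, the divergence between the trace laws of $0^n$ and $0^{n-1}1$ is $O(n^{-2})$. To see that this is false, consider the event that $y_i=0$ for all $n/2<i\le n$. It has probability $O(1/n)$ under both inputs. The pairs $(u,n)$ with $u\le n/2$ make the two probabilities differ by at least $\lfloor n/2\rfloor/|\I|=\Omega(1/n)$. The divergence is therefore $\Omega(1/n)$.
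\end{remark}

\section{Dense Repertoires (Rates $1/2<R<C$)}

When $R>1/2$, exponentially many pairs of genes agree everywhere except in their first and last symbols. Exchanging the last symbols within such a pair changes the repertoire. Under two-sided trimming, the change is visible only in a $\Theta(n^{-2})$ fraction of the pair's traces.

\begin{theorem}\label{thm:phase}
Let $1/2<R<1$ and $\eta\in(0,1)$. Over $W_2$ and $W_4$, every decoder that uses at most $(1-\eta)\frac{2R-1}{4R}\,n^2M\ln M$ traces fails w.h.p.
\end{theorem}

The proof is in Appendix~\ref{app:phase}. For the upper bound, traces can no longer be attributed to single genes. We instead separate each string from its few close neighbors by an unbiased test. Let $W_0$ denote mutation alone, with $\I=\{(1,n)\}$. In this section, traces of $W_2$ are not padded.

\begin{lemma}\label{lem:test}
Consider $W_0$, $W_1$ or $W_2$. For every integer $k$ and sufficiently small $\alpha>0$, there is a constant $K_2$ with the following property for large $n$. For each $\bx\in\X^n$ and $\mathcal L\subseteq\X^n$ with $|\mathcal L|\le2k$, there is a function $f=f_{\bx,\mathcal L}:\X^n\to[-K_2,K_2]$ such that
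\begin{enumerate}
\item[(i)] $f(\by)=0$ unless $\by$ matches $\bx$;
\item[(ii)] for a trace $\mathbf Y$ of any $\bx'\in\mathcal L$, we have $\E f(\mathbf Y)=\one\{\bx'=\bx\}/|\I|$ and $\E|f(\mathbf Y)|\le K_2/|\I|$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:test} constructs $f$ explicitly.

\begin{theorem}\label{thm:dense}
Let $0<R<C$. The repertoire can be recovered w.h.p., in time polynomial in $M$, from $O(nM\ln M)$ traces of $W_1$ or $W_3$, and from $O(n^2M\ln M)$ traces of $W_2$ or $W_4$.
\end{theorem}
\begin{proof}
A trace of $W_3$ becomes a trace of $W_1$ when it is truncated, or padded with uniform symbols, to length $n$. A trace of $W_4$ has length $n+2t$ with probability $\Theta(n^{-2})$, and removing its flanks then gives a trace of $W_0$. Since $\ln M=\Theta(n)$, it suffices to treat $W_0$, $W_1$ and $W_2$ with $N=\lambda M$ traces, where $\lambda=K_3n|\I|$ and $K_3$ is a large integer constant.

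Choose a small $\beta$ with $R+h_q(\beta)<1$, and take $\alpha,K$ from Lemma~\ref{lem:few} with $\gamma=1-R/C$. Let $\mathcal L^*(\bx)$ be the set of genes within distance $\beta n$ of $\bx$. The probability that some such ball contains more than $k$ genes, counted with multiplicity, is at most $q^n\big(Mq^{-n(1-h_q(\beta))}\big)^{k+1}$. Fix $k$ so that this tends to zero. Let $\mu(\bx)$ be the multiplicity of $\bx$ in the repertoire, and put
\[
\widehat\mu(\bx,\mathcal L)=\frac{|\I|}\lambda\sum_{i=1}^Nf_{\bx,\mathcal L}(\by^{(i)}).
\]

Suppose that $\mathcal L\supseteq\mathcal L^*(\bx)$ and $|\mathcal L|\le2k$. A trace of a gene outside $\mathcal L^*(\bx)$ is not faithful to $\bx$. By (i) and Lemma~\ref{lem:few}, such traces contribute at most $KK_2|\I|/\lambda=o(1)$ in absolute value. Given the genes, the contribution of the other traces is a sum of independent terms bounded by $K_2/(K_3n)$. By (ii), its mean is $\mu(\bx)$ and its variance is at most $kK_2^2/(K_3n)$. By Bernstein's inequality, it is within $1/4$ of $\mu(\bx)$ except with probability $2e^{-cK_3n}$. For large $K_3$, a union bound over the $O(q^{(2k+1)n})$ pairs $(\bx,\mathcal L)$ shows that w.h.p.
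\[
|\widehat\mu(\bx,\mathcal L)-\mu(\bx)|\le1/3\qquad\text{whenever }\mathcal L\supseteq\mathcal L^*(\bx).
\]

For each $\bx$, the decoder rounds $\max_{|\mathcal L|\le k}\min_{|\mathcal L'|\le k}\widehat\mu(\bx,\mathcal L\cup\mathcal L')$ to the nearest integer. Taking $\mathcal L=\mathcal L^*(\bx)$ shows that this value is at least $\mu(\bx)-1/3$. Taking $\mathcal L'=\mathcal L^*(\bx)$ shows that it is at most $\mu(\bx)+1/3$. The decoder thus finds every multiplicity, in time $q^{O(n)}=M^{O(1)}$.
\end{proof}

Combining Theorems~\ref{thm:lower}, \ref{thm:phase} and~\ref{thm:dense} gives the second row of the table.

\begin{corollary}\label{cor:dense}
Let $1/2<R<C$, and fix $\delta\in(0,1)$. Then $T_\delta(n,M)=\Theta(nM\ln M)$ for $W_1$ and $W_3$, and $T_\delta(n,M)=\Theta(n^2M\ln M)$ for $W_2$ and $W_4$.
\end{corollary}

\section{Repertoires Above Capacity (Rates $R>C$)}

Both upper bounds use polynomially many traces per gene. Lemma~\ref{lem:short} shows that this is impossible above capacity.

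\begin{corollary}
Let $C<R<1$, and fix $\delta\in(0,1)$. For each of $W_1,\ldots,W_4$, we have $T_\delta(n,M)\ge M^{1+c}$ for some $c>0$ and all large $n$.
\end{corollary}
\begin{proof}
Each channel can be simulated from the output of $W_0$. Reveal $\bx_2,\ldots,\bx_M$ to the decoder, and apply Lemma~\ref{lem:short} with $\ell=n$. If $N\le M^{1+c}$ with $c$ small, then w.h.p. the laws of the traces under all values of $\bx_1$ are within total variation distance $o(1)$ of each other. Hence $\bx_1$ is found with probability at most $q^{-n}+o(1)$.
\end{proof}

We have not determined the constants in Corollary~\ref{cor:dense}, or the precise behavior at $R=1/2$ and $R=C$. It also remains open to find sharp thresholds for genes of unknown, unequal lengths, and for concatenated V(D)J traces.

\appendices

\section{Proof of Lemma~\ref{lem:few}}\label{app:few}

Fix $\bz$ of length $\ell$. Call a trace \emph{bad} if it contains an unfaithful window matching $\bz$, and let $f(\bx)$ be the probability that a trace of $\bx$ is bad.

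Condition on $(u,v)$ and the flank lengths. The trace then has $O(n)$ windows of length $\ell$, and it is determined which of them are faithful. In an unfaithful window, the mismatches with $\bz$ are independent. Each has probability at least $\epsilon$, and more than $\beta n$ of them have probability at least $1-1/q$. If $\alpha<\beta(1-1/q-\epsilon)$, Hoeffding's inequality gives
\begin{equation}\label{eq:unf}
f(\bx)\le e^{-cn}\qquad\text{for all }\bx.
\end{equation}

If $\bx$ is uniform, then every window is uniform. Since $\ell\ge\gamma n$ and $\ell C\ge(R+\gamma C)n$, the volume bound for Hamming balls gives, for small $\alpha$,
\[
\E f(\bx)\le O(n)\,q^{-\ell(1-h_q(\epsilon+\alpha/\gamma))}\le e^{-cn}/M.
\]
Together these bounds give $M\,\E f(\bx)^b\le e^{-cnb}$ for every integer $b\ge1$.

Fix $K$ traces, and partition them according to their source genes. A given partition with block sizes $b_1,\ldots,b_s$ occurs, with all $K$ traces bad, with probability at most $M^{s-K}\prod_i\E f(\bx)^{b_i}\le M^{-K}e^{-cnK}$. There are at most $K^K$ partitions, $N^K$ choices of traces, and $2q^n$ strings $\bz$. The total failure probability is at most $2q^n(Kn^4e^{-cn})^K$, which tends to zero for large $K$. The argument did not use the distribution of $(u,v)$. \qed

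\section{Proof of Lemma~\ref{lem:short}}\label{app:short}

Let $\Lambda(\bz,\by)=q^\ell Q(\by|\bz)$ and $\Lambda_0=q^{(R-\gamma/2)n}$. When $\by\sim Q(\cdot|\bz)$, the variable $\log_q\Lambda$ is a sum of $\ell$ independent bounded terms of mean $C$. By Hoeffding's inequality, the probability $\pi_0$ that $\Lambda>\Lambda_0$ is at most $e^{-cn}$.

For fixed $\by$, the variables $\Lambda(\bz_m,\by)\one\{\Lambda(\bz_m,\by)\le\Lambda_0\}$, $m\ge2$, are independent and lie in $[0,\Lambda_0]$. By the symmetry of $Q$, they have mean $1-\pi_0$. By the Chernoff bound, their sum is at least $M/2$ except with probability $e^{-cM/\Lambda_0}$, which is doubly exponentially small. Thus w.h.p.
\[
b(\by):=\sum_{m\ge2}Q(\by|\bz_m)\ge\tfrac12Mq^{-\ell}\qquad\text{for all }\by.
\]
On this event, for every $\bz$,
\[
\sum_{\by}\Big(\sqrt{b(\by)+Q(\by|\bz)}-\sqrt{b(\by)}\Big)^2\le\sum_{\by}Q(\by|\bz)\min\Big\{1,\frac{Q(\by|\bz)}{4b(\by)}\Big\}\le\pi_0+\frac{\Lambda_0}M.
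\]
Since $(s-s')^2\le s^2+s'^2$ for $s,s'\ge0$, we obtain $M\,H(\Pi_{\bz},\Pi_{\bz'})\le\pi_0+\Lambda_0/M\le e^{-cn}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We begin with two reductions, which are used again in Appendix~\ref{app:phase}. First, we may give the decoder a Poisson number of traces with mean $\lambda M=(1-\eta/2)N^*$, since w.h.p. this is more than it had. Traces of different genes, or with different $(u,v)$, then form independent Poisson processes.

Second, suppose that the decoder also receives side information, and that a vector $\boldsymbol\theta$ is determined by the repertoire and this side information. Let $\pi(\boldsymbol\theta)$ be the posterior probability of its true value. For every $s>0$, any estimate of $\boldsymbol\theta$ is correct with probability at most $s+P(\pi(\boldsymbol\theta)>s)$. It therefore suffices to show that $\pi(\boldsymbol\theta)\to0$ in probability.

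\emph{Side information.} Fix a small $\gamma>0$, and let $\ell=\lfloor(R/C-\gamma)_+n\rfloor$. Call a trace \emph{short} if $u>n-\ell$, and \emph{long} otherwise. Under one-sided trimming, all traces are long. Reveal which traces are long and, for each long trace, its source gene, its value of $u$, and its alignment. Reveal the first $n-1$ symbols of every gene. Let $\mathcal M$ be the set of genes that share these symbols with no other gene, and reveal the last symbols of the genes outside $\mathcal M$. The vector $\boldsymbol\theta=(x_{m,n})_{m\in\mathcal M}$ has a uniform prior, and is determined by the repertoire and the side information.

Consider replacing $x_{m,n}$ by $x_{m,n}+1$ modulo $q$. This multiplies the likelihood by $e^{Z_m}V_m$, where $e^{Z_m}$ comes from the long traces of gene $m$, and $V_m$ comes from the short traces.

\emph{Short traces.} If $\ell=0$, then $V_m=1$. Otherwise, a short trace can be simulated from the mutated last $\ell$ symbols of a uniformly chosen gene. Since $\lambda=O(n^2)$, Lemma~\ref{lem:short} shows that w.h.p. the replacement changes the law of the short traces by $o(1)$ in total variation. The probability that a likelihood ratio is below $1/2$ is at most twice the total variation distance. Hence $P(V_m<1/2)=o(1)$.

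\emph{Long traces.} Let $\nu,\nu'$ be the intensities of the long traces of gene $m$ before and after the replacement, and let $H=H(\nu,\nu')$. Traces that do not reach index $n$, and symbols beyond that index, do not contribute to $H$. If the last symbol of the gene is $\theta$, then the intensity at $(u,\sigma,y_n)$ is
\[
\frac\lambda{|\I|}\Big(P_n(\sigma)Q(y_n|\theta)+\frac1q\sum_{v=u-1}^{n-1}P_v(\sigma)\Big).
\]
Only contexts with $P_n(\sigma)>0$ contribute, and for these only two values of $y_n$ do. Lemma~\ref{lem:odds}, with $j=n$ and $n-u+1$ in place of $D$, gives
\[
H=\frac\lambda{|\I|}\sum_{u\le n-\ell}\E\,\psi(S_{\min\{d,n-u+1\}}),
\]
where $u$ ranges over the values that the channel allows. The summand tends to $\kappa_t$ as $n-u\to\infty$. Hence $H\sim\lambda\kappa_t/n$ under one-sided trimming, and $H\sim2\lambda\kappa_t(n-\ell)/n^2$ under two-sided trimming. In both cases, $H\le(1-\eta/4)\ln M$ for small $\gamma$ and large $n$.

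Let $P$, $P'$ and $\widetilde P$ be the Poisson laws with intensities $\nu$, $\nu'$ and $\sqrt{\nu\nu'}$. Then $\sqrt{PP'}=e^{-H}\widetilde P$, so $P=e^{-H-Z_m/2}\widetilde P$ on the support of $\widetilde P$. Since $\nu$ and $\nu'$ have equal mass, $Z_m$ is the sum of $\ln(\nu'/\nu)$ over the observed points. Exchanging the two symbols at index $n$ shows that $Z_m$ is symmetric under $\widetilde P$. Its variance under $\widetilde P$ is
\[
\sum\sqrt{\nu\nu'}\,\ln^2(\nu'/\nu)\le4\sum(\sqrt\nu-\sqrt{\nu'})^2=8H,
\]
by the inequality $ab\ln^2(a/b)\le(a-b)^2$. Chebyshev's inequality gives $\widetilde P(0\le Z_m\le4\sqrt H)\ge1/4$. Therefore
\[
M\cdot P(Z_m\ge0)\ge\tfrac14Me^{-H-2\sqrt H}\to\infty.
\]

\emph{Conclusion.} Given the genes, the variables $Z_m$ and the short traces are mutually independent. By the symmetry of $Q$, the law of $Z_m$ does not depend on the genes. Thus $\mathcal A=\{m:Z_m\ge0\}$ is independent of the genes and the short traces, and $|\mathcal A|\to\infty$ in probability. Each $m$ has the same probability $o(1)$ of satisfying $m\notin\mathcal M$ or $V_m<1/2$. By Markov's inequality, applied conditionally on $\mathcal A$, w.h.p. at least half of the elements of $\mathcal A$ satisfy neither. Each of these gives a different alternative to $\boldsymbol\theta$, with posterior probability at least $\pi(\boldsymbol\theta)/2$. Hence w.h.p. $\pi(\boldsymbol\theta)\le4/|\mathcal A|$, which tends to zero in probability. \qed

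\section{Proof of Lemma~\ref{lem:cores}}\label{app:cores}

\emph{Repeats.} For $(m',s)\ne(m,0)$, any $k$ of the equations $x_{m,i}=x_{m',i+s}$ with indices in range hold together with probability $q^{-k}$. This is also true for $m'=m$, because the equations form a forest. Subintervals of repeated intervals are repeated. A union bound over the interval, the pair $(m',s)$ and the exceptional indices gives
\[
P(r_m^*\ge r)\le n(2n+1)M\binom n{\lfloor2\beta n\rfloor}q^{-r+2\beta n}\le Mq^{-r+\gamma n/2}
\]
for small $\beta$. Since $M^2q^{-\ell_1+\gamma n/2}\to0$, w.h.p. every $r_m^*$ is less than $\ell_1$. Assume this, together with the conclusion of Lemma~\ref{lem:few}. A string of length $n_0$ then fits at no more than one location, since two locations would give a repeated interval of length at least $n_0-\beta n\ge\ell_1$.

\emph{Concentration.} Consider a gene $m$, a string $\bz\in\X^{n_0}$, and an interval $J=[a:b]$ that an eligible window can occupy. Call a trace of gene $m$ \emph{complete} if it retains all of $J$ and its window on $J$ matches $\bz$. Let $\pi$ be the probability of this event. Call a trace of gene $m$ \emph{marginal} if $a<u\le a+\beta n$ or $b-\beta n\le v<b$. This has probability at most $4\beta$.

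In batch 1, count the marginal traces, the complete traces, and the complete traces with $y_i=\theta$ for each $i\in J$ and $\theta\in\X$. Given the genes, each count is binomial with mean at most $\lambda_1$. It is therefore within $\beta\lambda_1$ of its mean except with probability $2e^{-\beta^2\lambda_1/3}$. Over all $m,J,\bz$, there are $e^{O(n)}$ counts, whereas $\lambda_1\ge cn\ln M$ and $\ln M\to\infty$. So w.h.p. all counts are this close to their means, and we assume that they are.

For $J\subseteq[n]$ and $i\in J$, we also have, uniformly,
\begin{equation}\label{eq:unbiased}
P(\text{complete},\ y_i=\theta)=\pi\,Q(\theta|x_{m,i})+o(1).
\end{equation}
This is immediate for $\epsilon=0$. For $\epsilon>0$, the symbol $y_i$ affects whether the window matches only when the number of other mismatches takes one particular value. That number is a sum of $n_0-1$ independent Bernoulli variables with parameters in $\{\epsilon,1-\bar\epsilon\}$, so each value has probability $O(n^{-1/2})$.

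\emph{Every core is correct.} Suppose that $\bz$ passes the test in CAE. Since $\gamma^2\lambda_1>K$, some eligible window is faithful to $\bz$. Thus $\bz$ fits a unique gene $m$, on a unique interval $J$. Apart from fewer than $K$ exceptional traces, every trace that is used comes from gene $m$, contributes its window on $J$, and is complete or marginal. Conversely, every complete trace that is not exceptional contributes its window on $J$.

There are at most $5\beta\lambda_1$ marginal traces, so $\pi\ge\gamma^2-7\beta>0$. In particular, $J\subseteq[n]$. By \eqref{eq:unbiased}, at each position the true symbol leads every other symbol by at least $(\rho\pi-7\beta-o(1))\lambda_1$ occurrences. This is positive for $\beta<\rho\gamma^2/20$. The recorded core is therefore the substring of gene $m$ on $J$.

\emph{Every gene has a core.} Let $J$ have length $n_0$, and let it start at $1$ under one-sided trimming and at $\lceil\gamma n\rceil$ under two-sided trimming. A trace retains $J$ with probability at least $2\gamma^2-o(1)$. If $\bz$ is within distance $\alpha n/2$ of the substring of gene $m$ on $J$, then $\pi\ge2\gamma^2-o(1)$, and so $\bz$ passes the test. In particular, batch 1 contains at least $g$ traces of gene $m$ that retain $J$.

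Take the BWM on $J$ of the first $g$ such traces. Its symbols are wrong independently, with a probability $\epsilon_g$ that tends to zero as $g\to\infty$. It has more than $\alpha n/2$ errors with probability at most $2^n\epsilon_g^{\alpha n/2}$, which is at most $q^{-2n}$ for large $g$. By a union bound, w.h.p. every gene yields a core.

Finally, two cores of one gene overlap in at least $2n_0-n\ge\ell_1$ positions, whereas cores of different genes share no substring of length $\ell_1$. Exactly one core per gene is therefore kept. \qed

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let the right anchor occupy $[a:b]$, and let $b<j\le n+1$. Since $n_0\le b\le n$, we have $|a-(n-\ell_m)|\le2\gamma n+2$. By \eqref{eq:len}, the numbers of allowed values of $u$ with $u\le a$, and with $u\le a+\beta n$, are both
\begin{equation}\label{eq:count}
(1+O(\gamma))\,p_m|\I|.
\end{equation}
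Here and below, the constants in $O(\gamma)$ depend only on $R$ and $C$.

\emph{Negligible traces.} If $u>a+\beta n$, the window on $[a:b]$ is not faithful to the anchor. By \eqref{eq:unf}, the probability that this happens and the window matches is at most $e^{-cn}$.

If $v<j-D$ and the trace reaches $j$, then $t=\infty$ for large $n$, and the $D$ symbols before $j$ are uniform. Each vote is at most $\sqrt{q/\Omega}\le\sqrt{qL_{j-1}\cdots L_{j-D+1}}$. For a uniform symbol, $L_i$ is nonconstant with mean $1$, so $\E\sqrt{L_i}<1$. The expected vote is therefore at most $e^{-cD}$.

Votes are bounded, so these two classes contribute $o(1/n)=o(p_m)$ to each expectation below.

\emph{The other traces.} Fix $u\le a+\beta n$, and note that $u\le j-D$. Fix a context $\sigma$ at $j$ for which the anchor matches and $\Omega<\infty$; all other contexts give zero votes. By Lemma~\ref{lem:odds}, we may put
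\[
A=\sum_{v=j}^nP_v(\sigma),\qquad B=\sum_{v=j-D}^{j-1}P_v(\sigma)=(\Omega-\gamma)P_j(\sigma).
\]
Write $L=qQ(y_j|x_j)$ and $L'=qQ(y_j|\theta)$, and let $\langle\cdot\rangle$ denote the average over uniform $y_j$. Then $\langle L\rangle=\langle L'\rangle=1$. The pair $(u,\sigma)$ contributes $|\I|^{-1}\langle(AL+B)F\rangle$ to the expectation of a function $F$ of $(\sigma,y_j)$. For $j=n+1$, we have $A=0$ and the term $AL$ is absent.

Let $\kappa'=\E\,\psi(\gamma+S_d)$, which tends to $\kappa_t$ as $\gamma\to0$. If $u\le a$ and $v\ge j$, the anchor matches with probability $1-o(1)$. Since $\psi$ is decreasing, Lemma~\ref{lem:odds} gives
\begin{equation}\label{eq:each}
\sum_{\sigma\text{ matching}}P_v(\sigma)\,\psi(\Omega)\ge\kappa'-o(1).
\end{equation}

\emph{Case (a).} Here $F=1-e^\Delta=1-\sqrt{(\Omega+L')/(\Omega+L)}$. The square root takes reciprocal values at $y_j=x_j$ and $y_j=\theta$, and equals $1$ elsewhere. Hence $\langle F\rangle\le0$. Since $B\le A\Omega$,
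\[
\langle(AL+B)F\rangle\ge A\big\langle\Omega+L-\sqrt{(\Omega+L)(\Omega+L')}\big\rangle=A\,\psi(\Omega)\ge0.
\]
Keep only the terms with $u\le a$. There are $k$ values $v\ge j$, so \eqref{eq:count} and \eqref{eq:each} give $\E[1-e^\Delta]\ge kp_m(\kappa'-O(\gamma))$.

\emph{Case (b).} Define
\[
\omega(s)=\big\langle(\sqrt{s+L}-\sqrt s)^2\big\rangle=1+2s-2\big\langle\sqrt{s(s+L)}\big\rangle\le1.
\]
The term $y_j=x_j$ alone shows that $\omega\ge\psi$. Hence $\bar\omega:=\E\,\omega(\gamma+S_{\min\{d,D\}})\ge\kappa'$.

We first bound the votes for a true symbol at $j=n+1-k$. Take $F=1-e^{-\phi_j^+(x_j)}=1-\sqrt{\Omega/(\Omega+L)}\in[0,1]$. Then
\[
\langle(L+\Omega)F\rangle=\frac{1+\omega(\Omega)}2,\qquad
LF=\big(\sqrt{\Omega+L}-\sqrt\Omega\big)^2\Big(1+\sqrt{\tfrac\Omega{\Omega+L}}\Big).
\]
The second identity gives $\langle LF\rangle\ge\psi(\Omega)$. Therefore
\[
\langle(AL+B)F\rangle\ge\big(A-P_j(\sigma)\big)\psi(\Omega)+P_j(\sigma)\Big(\frac{1+\omega(\Omega)}2-\gamma\Big).
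\]
Sum over $u\le a$ and matching contexts, using Lemma~\ref{lem:odds}, \eqref{eq:count} and \eqref{eq:each}. Both anchors have length $\ell_m$, so the same bound holds on the left, where it reads
\begin{equation}\label{eq:true}
\E\big[1-e^{-\phi_k^-(x_k)}\big]\ge p_m\Big((k-1)\kappa'+\frac{1+\bar\omega}2-O(k\gamma)\Big).
\end{equation}

We next bound the votes for a spurious symbol at $j=n+1$. Take $F=e^{\phi_{n+1}^+(\theta)}-1=\sqrt{1+L'/\Omega}-1\ge0$. Then
\[
B\langle F\rangle\le P_{n+1}(\sigma)\,\Omega\langle F\rangle=P_{n+1}(\sigma)\,\frac{1-\omega(\Omega)}2.
\]
Summing over $u\le a+\beta n$ and over all contexts, matching or not, gives
\begin{equation}\label{eq:false}
\E\big[e^{\phi_{n+1}^+(\theta)}-1\big]\le p_m\Big(\frac{1-\bar\omega}2+O(\gamma)\Big).
\end{equation}

One trace may vote at both ends. However, for all $s,s'\ge0$,
\[
1-e^{s-s'}=(1-e^{-s'})-(e^s-1)+(e^s-1)(1-e^{-s'})\ge(1-e^{-s'})-(e^s-1).
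\]
We may thus subtract \eqref{eq:false} from \eqref{eq:true}. Since $\bar\omega\ge\kappa'$, we again obtain $\E[1-e^\Delta]\ge kp_m(\kappa'-O(\gamma))$. The mirror images follow by symmetry, and the lemma holds with $\tau=\kappa_t-\kappa'+O(\gamma)$. \qed

\section{Proof of Theorem~\ref{thm:phase}}\label{app:phase}

We use the two reductions of Appendix~\ref{app:lower}, with $\lambda=(1-\eta/2)\frac{2R-1}{4R}n^2\ln M$.

The \emph{interior} of a gene is its substring on $[2:n-1]$. The number of pairs of genes with equal interiors is a sum of pairwise independent indicators, with mean $\binom M2q^{2-n}\to\infty$. The expected number of such triples is of smaller order, since $R<1$. Thus w.h.p. there are $M^{2-1/R+o(1)}$ interiors that belong to exactly two genes. Call these two genes \emph{twins} if their first symbols differ.

Reveal the first $n-1$ symbols of every gene, and the last symbol of every gene that is not a twin. For each trace, reveal $(u,v)$ and the interior of its source. The vector $\boldsymbol\theta$ of last symbols of twins has a uniform prior, and is determined by the repertoire and this side information.

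Call a pair of twins \emph{ambiguous} if their last symbols differ and neither produced a trace with $(u,v)=(1,n)$. Exchange the last symbols of such a pair. For $v<n$, the two retained substrings do not change. For $v=n$ and $u>1$, they change places. The likelihood is therefore unchanged. If there are $G$ ambiguous pairs, it follows that $\pi(\boldsymbol\theta)\le1/(G+1)$.

Given the interiors, each of the $M^{2-1/R+o(1)}$ pairs above is independently an ambiguous pair of twins with probability
\[
(1-1/q)^2e^{-2\lambda/|\I|}\ge\tfrac14M^{-(1-\eta/2)(2-1/R)},
\]
where we used $|\I|\ge n^2/2$. Hence $G\to\infty$ in probability. \qed

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

Choose an integer $b$ with $q^b>2k+1$. Call the first $b$ and the last $b$ coordinates the left and right \emph{blocks}, and call the others the \emph{middle}. We build $f$ from four factors that depend on disjoint sets of coordinates.

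\emph{The blocks.} For a function $F$ on the right block, define
\[
(\mathsf TF)(\bz)=\sum_{v>n-b}\E\big[F(\text{right block of the trace})\ \big|\ \text{right block of the gene is }\bz,\ u=1,\ v\big],
\]
where $v$ ranges over the values that the channel allows. Each nontrivial character of $\mathbb Z_q^b$ is an eigenfunction of $\mathsf T$. If it involves the set $J$ of coordinates, its eigenvalue is $\rho^{|J|}$ times the number of allowed $v\ge\max J$, which is positive. Thus $\mathsf T$ is invertible on functions of zero uniform mean.

Let $\bz$ be the right block of $\bx$. Choose $\bz'\in\X^b$ that is the right block of no string in $\mathcal L\cup\{\bx\}$. Let $f_+$ be the zero-mean function with $\mathsf Tf_+=\one_{\bz}-\one_{\bz'}$. It is bounded independently of $n$. Define $f_-$ symmetrically on the left block.

\emph{Isolation.} For each $\bx'\in\mathcal L$ that differs from $\bx$ in the middle, choose one middle coordinate at which it differs. Let $J_0$ be the set of chosen coordinates, and put
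\[
f_0(\by)=\prod_{i\in J_0}\frac{\one\{y_i=x_i\}-\bar\epsilon}\rho.
\]
If the middle of $\bx'$ is retained, then $\E f_0$ is the indicator that $\bx'$ and $\bx$ agree on $J_0$.

\emph{The filter.} List the other middle coordinates in order. Let $f_1(\by)$ be the indicator that, for every $i$, the first $i$ of them and the last $i$ of them each contain at most $(\epsilon+\alpha/2)i+K_4$ mismatches with $\bx$. Let $\pi_1$ be the mean of $f_1$ for an untrimmed trace of $\bx$. By Hoeffding's inequality and a union bound over $i$, we have $\pi_1\ge1/2$ when the constant $K_4$ is large.

Set $f=f_-f_+f_0f_1/\pi_1$. This function is bounded by a constant. If $f(\by)\ne0$, then $\by$ has at most $(\epsilon+\alpha/2)n+O(1)$ mismatches with $\bx$, which proves (i).

For (ii), let $\bx'\in\mathcal L$, and condition on $(u,v)$. The four factors are then independent. If $u>b$ or $v\le n-b$, one block is uniform, so $f$ has mean zero. The other pairs $(u,v)$ form a product set, and all of them retain the middle. Summing over them gives
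\[
|\I|\,\E f(\mathbf Y)=\one\{\bx'\text{ and }\bx\text{ agree on both blocks and on }J_0\}\cdot\frac{\E[f_1\mid\text{middle retained}]}{\pi_1}=\one\{\bx'=\bx\}.
\]

Finally, each trimmed position mismatches $\bx$ independently with probability $1-1/q$, which exceeds $\epsilon+\alpha$ for small $\alpha$. Hoeffding's inequality gives $P(f_1=1\mid u,v)=O(e^{-c\max\{u-1,n-v\}})$. The sum of these bounds over all $(u,v)$ is $O(1)$, so $\E|f(\mathbf Y)|=O(1/|\I|)$. \qed

\end{document}
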